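# Covariance eigenspectra from latent flows without equilibria: a box-counting law for finitely many neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose latent state turns on a circle can produce firing rates with a power-law covariance eigenspectrum. Schmutz et al. showed this for one solvable recurrent neural network (RNN), and conjectured the exponent for latents uniformly distributed on a sphere. Both statements rely on rotational symmetry and on an infinite population. We remove these two requirements. Our neurons have independent Gaussian weights and activation $\max(0,x+c)^p$. The latents follow any invariant probability measure $\mu$ of a Lipschitz flow on the sphere that has no equilibrium on the support of $\mu$. We prove that the $n$-th eigenvalue is, up to constant factors, the $n$-th largest of the numbers $\mu(Q)\,\mathrm{side}(Q)^{2p+1}$, where $Q$ ranges over dyadic cubes. For an infinitely long recording of $M$ neurons, this holds with high probability for all $n$ up to a fixed fraction of $M$. When $c=0$ and $p<1$, every smooth odd flow on the sphere is realized exactly by a low-rank RNN in the large-network limit. Finally, for an infinite population and latent densities on compact $C^1$ manifolds, we compute the exact prefactor of the power law. A special case proves the conjecture.

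## 1 Introduction

Population activity in mouse visual cortex has a heavy-tailed covariance eigenspectrum [2], while many models of neural computation use only a few latent variables [3]. Schmutz et al. [1] showed that these observations are compatible. They solved a rank-two RNN of step-function neurons with a circular limit cycle, and found eigenvalues of order $n^{-2}$. For rectified power neurons with any power $p\ge0$ and any bias, and latents uniform on $\mathbb S^{d-1}$, they conjectured that $n^\alpha\lambda_n$ has a positive finite limit, with $\alpha=1+(2p+1)/(d-1)$.

In both settings, symmetry supplies the eigenfunctions. Yet an attractor may be fractal, trajectories may visit its parts very unevenly, and only finitely many neurons can be recorded. What eigenspectrum does such a system produce, and how much of it is visible in $M$ neurons?

We first extend the solvable model so that its latent flow can be prescribed. We then answer both questions, up to constant factors, for every invariant measure whose support contains no equilibrium (Theorem 1). The eigenvalues are obtained by box counting, and $M$ neurons reproduce a number of them proportional to $M$, with no logarithmic loss. Last, for densities on manifolds, we obtain exact asymptotics (Theorem 2), which contain the conjecture of [1].

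## 2 Solvable RNN Models with a Prescribed Latent Flow

Fix $d\ge2$, $p\ge0$ and $c\in\mathbb R$. Write $\mathbb S=\mathbb S^{d-1}$ and

$$\phi(x)=\max(0,x+c)^p,\qquad s=2p+1,$$

where $\phi(x)=\mathbf 1\{x+c\ge0\}$ if $p=0$. The weights $\xi,\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. (In [1], $\asymp$ denotes the existence of a limit.)

### 2.1 Low-rank RNNs realize every smooth odd flow

Consider the RNN $\dot x_i=-x_i+\frac1N\sum_kW_{ik}\phi(x_k)$ with weights $W_{ik}=\xi_i\cdot v(\xi_k)$, where $v:\mathbb R^d\to\mathbb R^d$. The states $x_i=\xi_i\cdot\kappa$ form an invariant subspace. As in [1, 3], the large-network limit is the latent equation

$$\dot\kappa=-\kappa+\mathbb E[v(\xi)\phi(\xi\cdot\kappa)].\tag{1}$$

**Proposition 1.** *Let $c=0$ and $0\le p<1$. For every smooth tangent field $X$ on $\mathbb S$ with $X(-z)=-X(z)$, there is a $v$ with $\mathbb E|v(\xi)|^2<\infty$ such that, in the coordinates $\kappa=\rho z$ with $\rho>0$ and $z\in\mathbb S$, Eq. (1) reads*

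$$\dot\rho=\rho^p-\rho,\qquad \dot z=\rho^{p-1}X(z).$$

The proof is in Appendix A. The unit sphere attracts every nonzero state and carries the flow of $X$. The latent equation of [1] is the case $d=2$, $p=0$, $X(z)=(-z_2,z_1)$. Any compact invariant set of a smooth vector field on $\mathbb R^{d-1}$ can also be realized: cut the field off outside a large ball, transfer it to an open hemisphere, and extend it oddly.

### 2.2 Box counting determines the eigenspectrum

From now on, $p\ge0$ and $c$ are arbitrary. Given a latent distribution $\mu$ on $\mathbb S$, let $\lambda_1^{(M)}\ge\lambda_2^{(M)}\ge\dots$ be the eigenvalues of the scaled covariance matrix of $M$ recorded neurons,

$$\mathbf C^{(M)}_{ik}=\frac1M\int\phi(\xi_i\cdot z)\phi(\xi_k\cdot z)\,d\mu(z).$$

For ergodic $\mu$, this is the long-recording limit along $\mu$-almost every trajectory. The infinite-population eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are those of the integral operator on $L^2(\mu)$ with kernel

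$$K(z,z')=\mathbb E[\phi(\xi\cdot z)\phi(\xi\cdot z')].$$

A *cube* will mean a half-open dyadic cube $Q\subset\mathbb R^d$ of side $\ell(Q)\le1$. Rank the *weights*

$$w(Q)=\mu(Q)\,\ell(Q)^{s}$$

of all cubes, with multiplicity, as $t_1\ge t_2\ge\dots>0$. We also use the error of the best $n$-point code for the latents,

$$V_n=\inf_{|\mathcal A|\le n}\int\operatorname{dist}(z,\mathcal A)^s\,d\mu(z).$$

**Theorem 1.** *Let $X$ be a Lipschitz tangent field on $\mathbb S$. Let $\mu$ be a probability measure invariant under its flow, and assume $X\neq0$ on the support of $\mu$. There are $C\ge1$, depending on $d,p,c,X,\mu$, and $\delta>0$, depending on $d,p$, such that:*

*(i) For every $n\ge1$, the numbers $\lambda_n$, $V_n/n$ and $t_{2n}$ lie in $[t_n/C,\,Ct_n]$.*

*(ii) For every $M$, with probability at least $1-CM^{-\delta}$,*

$$t_n/C\le\lambda_n^{(M)}\le Ct_n\qquad\text{for all }1\le n\le M/C.$$

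The proof is in Appendices B and C. It assumes no ergodicity, hyperbolicity or scaling property of $\mu$. The range of $n$ is optimal up to the constant, since $\mathbf C^{(M)}$ has only $M$ eigenvalues. Subtracting the mean activity is a rank-one change, so by interlacing the theorem also holds for the centered covariance.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$n^{-(2p+2)}\lesssim t_n\lesssim n^{-1-(2p+1)/(d-1)}.$$

*If also $\mu(B(z,r))\asymp r^D$ uniformly for $z\in\operatorname{supp}\mu$ and $r\le1$, where $D$ need not be an integer, then $t_n\asymp n^{-\alpha}$ with*

$$\alpha=1+\frac{2p+1}{D}.$$

Thus every limit cycle has $\alpha=2p+2$, whatever $d$ is. The exponent $2$ found in [1] is the steepest that step-function neurons can produce in this class.

**The role of the dynamics.** Part (ii) is false for general measures. Take $d=2$, $p=c=0$, and the middle-thirds Cantor measure on an arc. Choose $k$ with $3^k\asymp M$. Neurons with no jump in the $2^k$ intervals of generation $k$ span a space of dimension at most $2^k$. The expected number of other neurons is $O(M(2/3)^k)$. So $\mathbf C^{(M)}$ has expected rank $O(M^{\log2/\log3})$. This measure is invariant under $X=0$, so the assumption $X\ne0$ cannot simply be dropped.

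Motion prevents this. The flow carries each cube of large weight to a whole string of such cubes, and a transversal threshold hyperplane meets only a few members of each string. Fine-scale variance is therefore spread over many neurons (Lemma 7).

## 3 On manifolds, the prefactor of the power law is explicit

Let $1\le m\le d-1$, and let $F\subset\mathbb S$ be a finite union of compact $m$-dimensional $C^1$ submanifolds, possibly with boundary. Let $\mu=f\,\mathcal H^m|_F$, where $\mathcal H^m$ is surface measure and $f$ is any probability density. Extending $f$ by zero, we may assume $F=-F$. Define

$$\omega=\begin{cases}-\cos\pi p,&c=0,\\0,&c\ne0,\end{cases}\qquad \beta=\frac{\Gamma(p+1)^2e^{-c^2/2}}{(2\pi)^{3/2}},\qquad A_m=\beta\,(2\pi)^{m/2}\,2^{\frac{m+s}2}\,\Gamma\!\left(\tfrac{m+s}2\right).$$

Let $f_\pm(z)\ge0$ be the eigenvalues of

$$\mathbf F(z)=\begin{pmatrix}f(z)&0\\0&f(-z)\end{pmatrix}\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}.$$

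**Theorem 2.** *With $\alpha=1+(2p+1)/m$ and $|B^m|$ the volume of the unit ball of $\mathbb R^m$,*

$$\lim_{n\to\infty}n^\alpha\lambda_n=A_m\left(\frac{|B^m|}{2(2\pi)^m}\int_F\big(f_+^{1/\alpha}+f_-^{1/\alpha}\big)\,d\mathcal H^m\right)^{\alpha}.$$

No flow is needed here. The proof is in Appendix D.

**Corollary 2.** *Conjecture 1 of [1] holds. For uniform $\mu$ on $\mathbb S$ and $\alpha=1+(2p+1)/(d-1)$,*

$$\lim_{n\to\infty}n^\alpha\lambda_n=\frac{A_{d-1}}{\mathcal H^{d-1}(\mathbb S)}\left(\frac{(1+\omega)^{1/\alpha}+(1-\omega)^{1/\alpha}}{(d-1)!}\right)^\alpha.$$

*Moreover, for suitable $C,\delta>0$, with probability at least $1-CM^{-\delta}$ we have $\lambda_n^{(M)}\asymp n^{-\alpha}$ for all $n\le M/C$.*

The bias leaves the exponent unchanged, but the prefactor jumps at $c=0$ unless $\cos\pi p=0$. The reason is that an unbiased neuron is at threshold at $z$ and at $-z$ simultaneously.

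As a check, take $d=2$ and $p=c=0$. The kernel $(\pi-|\theta|)/(2\pi)$ has the double eigenvalue $(\pi k)^{-2}$ for each odd $k$. Hence $n^2\lambda_n\to\pi^{-2}$, as the formula gives.

## 4 Summary of Technical Contributions and Previous Works

**Latent dynamics of low-rank RNNs.** Low-rank networks can approximate general dynamical systems [3], and [1] solves several latent equations in closed form. Proposition 1 is an exact version on an attracting sphere. It uses the spherical-harmonic representation of smooth functions from [4].

**Eigenvalue decay of random feature kernels.** Decay rates on the sphere are known for unbiased integer powers [4], for kernels with suitable endpoint expansions [5] or power series [6], and for a biased ReLU kernel [7]. Densities on Euclidean domains are treated in [8]. Our use of the Hermite power series follows [6]. Weyl laws of the type in Theorem 2 go back to Widom [9], and are known for pseudodifferential operators with measures on Lipschitz surfaces [10]. Theorem 2 identifies the constant for every real $p\ge0$ and every bias, including the antipodal interaction.

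**Spectra of singular measures.** The adaptive piecewise polynomial approximation in our upper bound is due to Birman and Solomyak [11]. Regular fractals are treated in [10, 12]. Kesseböhmer and Niemann [13, 14] use the same cube weights to study growth exponents for general measures, with bump functions for lower bounds. They and Zhu [15] connect these exponents to quantization. Theorem 1(i) gives constant-factor estimates at every index, for flow-invariant measures. Our Lemma 4 adapts the greedy selection of [16] and the linear counting of well-separated pairs [17].

**Finitely many neurons.** The convergence theorem [18] used in [1] does not give relative accuracy at indices proportional to $M$. Matrix concentration arguments such as [19] require leverage bounds and lose a logarithm. Finite spectra have been estimated for integer powers with well-spread weights and uniform inputs [20, 21], and for monomial activations with Gaussian inputs [22]. To our knowledge, Theorem 1(ii), and the use of flow invariance to prove it, are new.

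## 5 Discussion

**What the exponent measures.** Under the assumptions of Theorem 1, the eigenspectrum measures how hard the latent state is to quantize. The pre-activation dimension $d$ only limits how slowly the eigenvalues can decay. The formula conjectured in [1] attains this limit.

**Limitations.** The $M$ neurons read out a given latent flow, as when they are sampled from an infinite network. We do not treat finite-network corrections to the dynamics, finite recording times, or noise. Theorem 1 excludes measures whose support contains an equilibrium, such as the physical measure of the Lorenz attractor. Its constants depend on $d$ and on the flow. Proposition 1 covers only $c=0$ and $p<1$.

## References

[1] V. Schmutz, A. Haydaroglu, S. Wang, Y. Feng, M. Carandini, K. D. Harris. High-dimensional neuronal activity from low-dimensional latent dynamics: a solvable model. *NeurIPS*, 2025.

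[2] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, K. D. Harris. High-dimensional geometry of population responses in visual cortex. *Nature* 571, 2019.

[3] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation* 33, 2021.

[4] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[5] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[6] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

[7] X. He, H. Lao, X. Lu, S. Zhang. Phase transition from random features to fully trainable networks. arXiv:2610.31663.

[8] Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR* 25, 2024.

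[9] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. AMS* 109, 1963.

[10] G. Rozenblum, G. Tashchiyan. Eigenvalues of the Birman–Schwinger operator for singular measures: the noncritical case. arXiv:2107.04682.

[11] M. Birman, M. Solomyak. Piecewise polynomial approximations of functions of classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[12] H. Triebel. *Fractals and Spectra*. Birkhäuser, 1997.

[13] M. Kesseböhmer, A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. arXiv:2107.07932.

[14] M. Kesseböhmer, A. Niemann. Exact asymptotic order for generalised adaptive approximations. arXiv:2312.16644.

[15] M. Kesseböhmer, A. Niemann, S. Zhu. Quantization dimensions of compactly supported probability measures via Rényi dimensions. *Trans. AMS* 376, 2023.

[16] R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.* 32, 2003.

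[17] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.

[18] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

[19] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.

[20] X. Liu, T. Mao, J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.

[21] Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.

[22] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.

[23] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

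# Appendix

Balls are closed and Euclidean. Constants may depend on the fixed data, but never on $n$, $M$, $t$, $\eta$, $\xi$, or the cube under consideration.

## A Power series of the kernel and proof of Proposition 1

Let $\mathrm{He}_j$ be the Hermite polynomials and $\hat\phi_j=\mathbb E[\phi(x)\mathrm{He}_j(x)]/\sqrt{j!}$, where $x\sim\mathcal N(0,1)$. Mehler's formula gives

$$K(z,z')=\sum_{j\ge0}b_j(z\cdot z')^j,\qquad b_j=\hat\phi_j^2.$$

**Lemma 1.** *We have $b_j\lesssim j^{-1-s/2}$ for $j\ge1$. For $\epsilon=\pm1$, as $J\to\infty$,*

$$\sum_{j>J,\ (-1)^j=\epsilon}b_j=\Big(\frac{(1+\epsilon\omega)\beta}{s}+o(1)\Big)J^{-s/2}.$$

*Proof.* For $\operatorname{Re}\zeta>0$,

$$\int\phi(x)e^{-\zeta x}dx=\Gamma(p+1)e^{c\zeta}\zeta^{-p-1},\qquad \mathbb E[e^{\zeta x}\mathrm{He}_j(x)]=\zeta^je^{\zeta^2/2}.$$

Apply Parseval's identity on $\operatorname{Re}\zeta=1$. For $j>p+1$, move the contour to the imaginary axis. This gives

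$$\sqrt{j!}\,\hat\phi_j=\frac{\Gamma(p+1)}\pi\int_0^\infty y^{j-p-1}e^{-y^2/2}\cos(cy+\theta_j)\,dy,\qquad\theta_j=\tfrac\pi2(j-p-1).$$

The weight $y^{j-p-1}e^{-y^2/2}$ has total mass $I_j=2^{(j-p)/2-1}\Gamma(\frac{j-p}2)$. After normalization it is the density of a chi variable $\chi$ with $j-p$ degrees of freedom. Since $\chi-\sqrt j$ converges in law to $\mathcal N(0,\frac12)$, the integral equals

$$I_j\big(e^{-c^2/4}\cos(c\sqrt j+\theta_j)+o(1)\big).$$

Stirling's formula gives $I_j^2/j!\sim\sqrt{\pi/2}\,j^{-1-s/2}$. Hence

$$b_j=\beta j^{-1-s/2}\big[1-(-1)^j\cos(2c\sqrt j-\pi p)+o(1)\big].$$

For $c=0$, sum over one parity class. For $c\ne0$, the sum of $j^{-1-s/2}\cos(2c\sqrt j-\pi p)$ over one parity class differs from half the corresponding integral by $O(J^{-(s+1)/2})$. Integration by parts shows that the integral is also $O(J^{-(s+1)/2})$. ∎

Put $\sigma=(d-1+s)/2$ and $\|f\|_{H^\sigma}=\|(1-\Delta)^{\sigma/2}f\|_{L^2(\mathbb S)}$, using the uniform probability measure $dz$.

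**Lemma 2.** *Let $\epsilon=\pm1$ satisfy $1+\epsilon\omega>0$. Every smooth $f$ on $\mathbb S$ with $f(-z)=\epsilon f(z)$ has a representation*

$$f(z)=\mathbb E[v(\xi)\phi(\xi\cdot z)]\quad\text{for all }z\in\mathbb S,\qquad\mathbb E\,v^2\lesssim\|f\|_{H^\sigma}^2.$$

*Proof.* By the Funk–Hecke formula, $K$ acts on spherical harmonics of degree $k$ as multiplication by

$$\nu_k=\sum_{j\ge k,\ j\equiv k\ (2)}b_j\,\frac{\Gamma(d/2)}{2^j}\binom j{\frac{j-k}2}\frac{\Gamma(\frac{j+k}2+1)}{\Gamma(\frac{j+k+d}2)}.$$

This is the formula of Azevedo and Menegatto, see [6, Theorem 4.6], normalized for $dz$.

For $k^2<j\le4k^2$, Stirling's formula shows that the coefficient of $b_j$ is $\asymp k^{1-d}$. Lemma 1 then gives $\nu_k\gtrsim(1+k)^{-2\sigma}$ for large $k$ with $(-1)^k=\epsilon$. The remaining $\nu_k$ of this parity are positive, because infinitely many $b_j$ of this parity are.

A harmonic $Y$ of such a degree is represented by $v_Y(\xi)=\nu_k^{-1}\int\phi(\xi\cdot z)Y(z)\,dz$, and $\mathbb E\,v_Y^2=\|Y\|^2/\nu_k$. Different degrees give orthogonal functions $v_Y$. Sum over the uniformly convergent harmonic expansion of $f$. ∎

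*Proof of Proposition 1.* Here $1-\omega=1+\cos\pi p>0$. Apply Lemma 2 with $\epsilon=-1$ to each coordinate of $z+X(z)$. By homogeneity of $\phi$, Eq. (1) becomes $\dot\kappa=-\rho z+\rho^p(z+X(z))$. Its radial and tangential parts are the stated equations. ∎

## B Heavy cubes along a flow

In Appendices B and C we assume the hypotheses of Theorem 1. Let $\Psi_\tau$ be the flow and $E=\operatorname{supp}\mu$, a compact invariant set. Grönwall's inequality and the Lipschitz bound give, for $|\tau|\le1$,

$$|\Psi_\tau z-\Psi_\tau z'|\asymp|z-z'|,\qquad|\Psi_\tau z-z-\tau X(z)|\lesssim\tau^2.\tag{2}$$

Since $\min_E|X|>0$, there is $\tau_0\in(0,1]$ such that

$$|\Psi_\tau z-z|\asymp|\tau|\qquad(z\in E,\ |\tau|\le\tau_0).\tag{3}$$

For each cube of positive mass, fix $a_Q\in Q\cap E$. Given $t>0$, call $Q$ *heavy* if $w(Q)\ge t$. The set $\mathcal Q_t$ of heavy cubes is finite, and ancestors of heavy cubes are heavy.

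**Lemma 3 (transport).** *There are constants $k_1,C_1$ with the following property. If $Q$ is heavy, $\ell(Q)\le2^{-k_1}$ and $|\tau|\le1$, then some heavy cube $Q^\tau$ of side $2^{k_1}\ell(Q)$ lies in $B(\Psi_\tau a_Q,C_1\ell(Q))$.*

*Proof.* The set $\Psi_\tau(Q\cap E)$ has mass $\mu(Q)$. By (2), it meets at most a constant number $C$ of cubes of side $\ell(Q)$. One of them has mass at least $\mu(Q)/C$. Take its $k_1$-th ancestor, where $2^{k_1s}\ge C$. ∎

**Lemma 4 (separation).** *For every $R\ge2\sqrt d$ and $\ell_0>0$ there is an integer $C_*$ with the following property. If $|\mathcal Q_t|\ge C_*$, there are $h\ge|\mathcal Q_t|/C_*$ heavy cubes $Q_j$, with sides $r_j\le\ell_0$ and points $a_j=a_{Q_j}$, such that the $2h$ balls $B(\pm a_j,Rr_j)$ are pairwise disjoint.*

*Proof.* We may assume $R\ell_0<1/2$. Constants in this proof may depend on $R$ and $\ell_0$.

Inspect the heavy cubes of side at most $\ell_0$ in order of nondecreasing side. Keep $Q$ if $B(a_Q,R\ell(Q))$ misses the balls already kept. Let $\mathcal A$ be the set of kept centers. Every inspected cube satisfies $\operatorname{dist}(a_Q,\mathcal A)\le2R\ell(Q)$.

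Let $Q$ be heavy, with side $\ell=2^{-k}$ below a sufficiently small constant. This excludes only $O(1)$ cubes. By Lemma 3, $\operatorname{dist}(\Psi_\tau a_Q,\mathcal A)\lesssim\ell$ for all $|\tau|\le1$. Use this at $\tau=0$ and at $\tau$ equal to a large constant times $\ell$. By (3), we obtain

$$a,a'\in\mathcal A\cap B(a_Q,C\ell),\qquad|a-a'|\ge\ell.$$

Choose nested sets $\mathcal A_{-2}\subset\mathcal A_{-1}\subset\cdots$, where $\mathcal A_i$ is a maximal subset of $\mathcal A$ with pairwise distances at least $2^{-i}$. The *level* of a point is the first $i$ for which it belongs to $\mathcal A_i$.

Pick $b,b'\in\mathcal A_{k+2}$ within $\ell/4$ of $a,a'$, respectively. Then $0<|b-b'|\le(2C+1)\ell$. Suppose $b$ has the larger level, say $i$. Both points lie in $\mathcal A_i$, so $2^{-i}\le(2C+1)2^{-k}$. Also $i\le k+2$. Thus $|i-k|=O(1)$.

Charge $Q$ to $b$. A given $b$ is charged only by cubes of $O(1)$ different sizes, each within $O(1)$ side lengths of $b$. Hence $|\mathcal Q_t|\lesssim|\mathcal A|+1$.

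Finally, partition $\mathbb S$ into $O(1)$ sets of diameter at most $1$, and retain the centers in the most populated set. They satisfy $|a_j+a_k|\ge1$, so the reflected balls miss the original ones. ∎

For $n$ large enough that all unit cubes of positive mass belong to $\mathcal Q_{t_n}$, let $\mathcal P_n$ consist of the non-heavy children, of positive mass, of cubes in $\mathcal Q_{t_n}$. These cubes are disjoint, cover $\mu$-almost every point, and have weight less than $t_n$.

**Lemma 5.** *We have $n\le|\mathcal Q_{t_n}|\lesssim n$, $\ |\mathcal P_n|\lesssim n$, $\ t_{2n}\asymp t_n$, and $V_n\asymp nt_n$.*

*Proof.* Clearly $|\mathcal Q_{t_n}|\ge n$. Each member of $\mathcal Q_{t_n}$ is a unit cube or a child of a cube of weight greater than $t_n$. There are fewer than $n$ of the latter. This proves the first two claims.

Apply Lemma 4 with $R=2\sqrt d$, $t=t_n$ and $n\ge C_*$. The cubes $Q_j$ are disjoint. Each has a descendant in generation $i$ of weight at least $2^{-i(d+s)}t_n$. Taking $0\le i<2C_*$ gives at least $2n$ distinct cubes, so $t_{2n}\gtrsim t_n$. The finitely many smaller $n$ only affect the constant. We call this property *doubling*.

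One code point in each cube of $\mathcal P_n$ gives $V_{|\mathcal P_n|}\lesssim nt_n$. By monotonicity and doubling, $V_n\lesssim nt_n$.

Conversely, Lemma 4 at $t=t_{2C_*n}$ gives at least $2n$ disjoint balls $B(a_j,2\sqrt d\,r_j)$. Any $n$-point code misses at least $n$ of them. Each corresponding cube contributes at least $\mu(Q_j)r_j^s\ge t$ to the error. Thus $V_n\ge nt\gtrsim nt_n$. ∎

## C Proof of Theorem 1 and Corollary 1

### C.1 Fine-scale variance is spread over many neurons

Put $L=\lceil p\rceil$ and $\phi_\xi(z)=\phi(\xi\cdot z)$. For a cube of positive mass and $\xi\neq0$, define

$$g_Q(\xi)=\frac{|\xi|^{2p}}{\ell(Q)}\left(1+\frac{|\xi\cdot a_Q+c|}{\ell(Q)|\xi|}\right)^{-2}.$$

**Lemma 6.** *Fix $R\ge1$. There is a polynomial $P$ of degree at most $L$ such that*

$$|\phi_\xi-P|^2\lesssim\ell(Q)^sg_Q(\xi)\quad\text{on }B(a_Q,R\ell(Q)).$$

*Proof.* Put $u=|\xi\cdot a_Q+c|$ and $y=\ell(Q)|\xi|$. The right side is $y^{2p}(1+u/y)^{-2}$. If $u\le2Ry$, take $P=0$. Otherwise $\xi\cdot z+c$ stays at distance $\asymp u$ from zero on the ball. The Taylor polynomial at $a_Q$ then has error $\lesssim u^{p-L-1}y^{L+1}\le y^p(y/u)$. ∎

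The next lemma is the main step. When $\mathcal Q_t\neq\emptyset$, set

$$\bar g_t(\xi)=\frac1{|\mathcal Q_t|}\sum_{Q\in\mathcal Q_t}g_Q(\xi),\qquad\gamma=\frac1{2d+2p+4}.$$

**Lemma 7.** *Uniformly in $t$ and $\Lambda\ge1$,*

$$\mathbb E\,\bar g_t\lesssim1,\qquad\mathbb E\big[\bar g_t\mathbf 1\{\bar g_t>\Lambda\}\big]\lesssim\Lambda^{-\gamma}.$$

*Proof.* Fix $0<\eta\le1$. Say that $\xi$ *crosses* $Q$ if

$$|\xi|\le1/\eta,\qquad|\xi\cdot a_Q+c|\le\ell(Q)/\eta,\qquad|\xi\cdot X(a_Q)|\ge\eta.$$

*Cubes that are not crossed.* Write $\ell=\ell(Q)$ and $\xi=xa_Q+\xi^\perp$, where $\xi^\perp\perp a_Q$ is independent of $x$. Put $Z=(1+|x|)(1+|\xi^\perp|)\ge\max(1,|\xi|)$. Then

$$g_Q\le Z^{2p+2}\cdot\ell^{-1}(1+|x+c|/\ell)^{-2}.$$

The second factor has Lebesgue integral $2$ in $x$. The Gaussian density times any fixed power of $1+|x|$ is bounded. Hence $\mathbb E\,g_Q\lesssim1$ and $\mathbb E[Zg_Q]\lesssim1$.

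Failure of each crossing condition contributes $O(\eta)$ to $\mathbb E\,g_Q$:

- For the first, use $\mathbf 1\{|\xi|>1/\eta\}\le\eta Z$.
- For the second, the Lebesgue integral over $|x+c|>\ell/\eta$ is at most $2\eta$.
- For the third, $\xi\cdot X(a_Q)=\xi^\perp\cdot X(a_Q)$, so $\xi^\perp$ is confined to a slab of width $O(\eta)$.

Write $\bar g_t=g'+g''$, where $g'$ collects the crossed cubes. We have shown that $\mathbb E\,g''\lesssim\eta$.

*Cubes that are crossed.* Fix $\xi$ and a small constant $\vartheta>0$. Consider the pairs $(Q,i)$ where $Q$ is heavy and crossed, $\ell(Q)\le2^{-k_1}$, and $i$ is an integer with $0\le i\le\vartheta\eta^2/\ell(Q)$. Map each pair to the heavy cube $Q^{i\ell(Q)}$ of Lemma 3.

Suppose $(Q,i)$ and $(Q',i')$ have the same image. Then $Q$ and $Q'$ have the same side $\ell$. Put $a=a_Q$, $a'=a_{Q'}$ and $\tau=(i-i')\ell$. By (2), $|\Psi_\tau a-a'|\lesssim\ell$. Since both cubes are crossed,

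$$|\xi\cdot(\Psi_\tau a-a)|\le|\xi|\,|\Psi_\tau a-a'|+|\xi\cdot(a'-a)|\lesssim\ell/\eta.$$

On the other hand, (2) and $|\tau|\le\vartheta\eta^2$ give

$$|\xi\cdot(\Psi_\tau a-a)|\ge\eta|\tau|-C\tau^2/\eta\ge\eta|\tau|/2.$$

Therefore $|i-i'|\lesssim\eta^{-2}$ and $|a-a'|\lesssim\ell\eta^{-2}$. Each image thus has $O(\eta^{-2d-2})$ preimages. Counting pairs gives

$$\sum_{Q\in\mathcal Q_t\text{ crossed}}\frac1{\ell(Q)}\lesssim\eta^{-2d-4}|\mathcal Q_t|,$$

where the cubes of side greater than $2^{-k_1}$ contribute at most $2^{k_1}|\mathcal Q_t|$. A crossed cube has $g_Q\le\eta^{-2p}/\ell(Q)$. Hence $g'\le C_2\eta^{-1/\gamma}$ for every $\xi$.

For $\Lambda\ge2C_2$, choose $\eta=(2C_2/\Lambda)^\gamma$. On the event $\bar g_t>\Lambda$ we have $\bar g_t\le2g''$, which proves the tail bound. Smaller $\Lambda$ are covered by $\mathbb E\,\bar g_t\lesssim1$. ∎

### C.2 Upper bounds

The matrix $\mathbf C^{(M)}$ has the same nonzero eigenvalues as the operator $\hat K=\frac1M\sum_i\phi_{\xi_i}\otimes\phi_{\xi_i}$ on $L^2(\mu)$, whose expectation is $K$.

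Let $n$ be large enough that $\mathcal P_n$ is defined. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $L$ on $\mathcal P_n$. Its dimension is at most $C_3n$ for an integer $C_3$. Applying Lemma 6 to the parent of each cube of $\mathcal P_n$ gives

$$\operatorname{dist}(\phi_\xi,\mathcal V)^2\lesssim t_n\sum_{Q\in\mathcal Q_{t_n}}g_Q(\xi)\lesssim nt_n\,\bar g_{t_n}(\xi).$$

By the optimality of principal components,

$$C_3n\,\lambda^{(M)}_{2C_3n}\le\sum_{k>C_3n}\lambda_k^{(M)}\lesssim nt_n\cdot\frac1M\sum_i\bar g_{t_n}(\xi_i).\tag{4}$$

The same argument with an expectation gives $\lambda_{2C_3n}\lesssim t_n$. By doubling, $\lambda_n\lesssim t_n$ for all $n$.

Split each summand in (4) according to whether it exceeds $\sqrt M$. Apply Chebyshev's inequality to the bounded parts and Markov's inequality to the rest. By Lemma 7, the average exceeds $\mathbb E\,\bar g_{t_n}+2$ with probability $\lesssim M^{-1/2}+M^{-\gamma/2}$.

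Take a union bound over powers of two $n\le M$. Monotonicity and doubling give $\lambda_n^{(M)}\lesssim t_n$ for all $n\le M$ above a fixed constant, outside an event of probability $O(M^{-\gamma/3})$. For the remaining $n$, Chebyshev's inequality gives $\operatorname{tr}\hat K\lesssim1$ with probability $1-O(1/M)$.

### C.3 Lower bounds

**Test functions.** Let $L'$ be the dimension of the space of polynomials of degree at most $L$ on $\mathbb R^d$. By (2), there is $C_4$ such that

$$\Psi_\tau(Q\cap E)\subset B(\Psi_\tau a_Q,C_4\ell(Q))\qquad(|\tau|\le1).$$

By (3), we can fix $C_5$ large, then $R$ large and $\ell_0$ small with $L'C_5\ell_0\le\tau_0$, so that the following holds for $a\in E$ and $r\le\ell_0$: the balls $B(\Psi_{iC_5r}a,2C_4r)$, $0\le i\le L'$, are disjoint and lie in $B(a,Rr)$.

Given $n$, apply Lemma 4 with these parameters and $t=t_{4C_*n}$. By Lemma 5,

$$t\asymp t_n,\qquad4n\le h\le|\mathcal Q_t|\lesssim n.$$

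The sets $E_{ji}=\Psi_{iC_5r_j}(Q_j\cap E)$ are disjoint and have mass $\mu(Q_j)$. By counting dimensions, there is a unit vector $u_j\in\mathbb R^{L'+1}$ for which

$$e_j=\frac{1}{r_j^{s/2}\mu(Q_j)}\sum_{i=0}^{L'}u_{ji}\mathbf 1_{E_{ji}}$$

is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $L$.

The $e_j$ have disjoint supports and $\|e_j\|^2=1/w(Q_j)\le1/t$. So the map $Tx=\sum_jx_je_j$ satisfies $\|T\|^2\le1/t$. By the min-max principle, for $k\le h$,

$$\lambda_k\ge t\,\lambda_k(T^*KT),\qquad\lambda_k^{(M)}\ge t\,\lambda_k(T^*\hat KT).\tag{5}$$

Put $Y(\xi)=T^*\phi_\xi$ and $\Sigma=\mathbb E\,YY^{\mathrm T}=T^*KT$. Since $\|e_j\|_{L^1(\mu)}\lesssim r_j^{-s/2}$, Lemma 6 gives $Y_j^2\lesssim g_{Q_j}$. Hence

$$|Y|^2\lesssim h\,\bar g_t.\tag{6}$$

**Infinite population.** Fix $\epsilon=\pm1$ with $1+\epsilon\omega>0$. Let $\psi$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For $x\in\mathbb R^h$, set

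$$\psi_{ji}(z)=\psi\Big(\frac{z-\Psi_{iC_5r_j}a_j}{C_4r_j}\Big),\qquad f_x(z)=\sum_{j,i}x_jr_j^{s/2}u_{ji}\big(\psi_{ji}(z)+\epsilon\psi_{ji}(-z)\big).$$

All these bumps have disjoint supports. Therefore $\langle e_j,f_x\rangle=x_j$, and for each fixed even integer $k\ge0$,

$$\|f_x\|_{H^k}^2\lesssim\sum_jx_j^2\,r_j^{s+d-1-2k}=\sum_jx_j^2\,r_j^{2\sigma-2k}.$$

Sobolev norms are weighted $\ell^2$ norms of harmonic coefficients. Stein–Weiss interpolation between $k=0$ and an even $k>\sigma$ thus gives $\|f_x\|_{H^\sigma}\lesssim|x|$. Represent $f_x$ by $v$ as in Lemma 2. Then

$$|x|^2=\langle Tx,f_x\rangle=\mathbb E[v\,(x\cdot Y)]\lesssim|x|\,(x^{\mathrm T}\Sigma x)^{1/2}.$$

So $\Sigma\succeq8\lambda_*I$ for a constant $\lambda_*>0$, and (5) gives $\lambda_n\gtrsim t_n$. With Lemma 5 and Section C.2, this proves part (i).

**Finite population.** Let $\tilde Y=Y\mathbf 1\{\bar g_t\le\Lambda\}$ and $\tilde\Sigma=\mathbb E\,\tilde Y\tilde Y^{\mathrm T}$. By (6) and Lemma 7, a sufficiently large *constant* $\Lambda$ gives $\operatorname{tr}(\Sigma-\tilde\Sigma)\le\lambda_*h$.

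The positive semidefinite matrix $\Sigma-\tilde\Sigma$ then has at most $h/4$ eigenvalues above $4\lambda_*$. Hence $\tilde\Sigma$ has at least $3h/4$ eigenvalues that are at least $4\lambda_*$.

Let $\hat\Sigma=\frac1M\sum_i\tilde Y(\xi_i)\tilde Y(\xi_i)^{\mathrm T}\preceq T^*\hat KT$. By (6),

$$\mathbb E\|\hat\Sigma-\tilde\Sigma\|_F^2\le\mathbb E|\tilde Y|^4/M\lesssim h^2/M.$$

Let $Z$ count the eigenvalues of $\hat\Sigma$ that are at least $2\lambda_*$. The Hoffman–Wielandt inequality gives

$$Z\ge\frac{3h}4-\frac{\|\hat\Sigma-\tilde\Sigma\|_F^2}{4\lambda_*^2}.$$

By Markov's inequality, $\mathbb P(Z<h/4)\lesssim n/M$.

If $n\le M/C_6$ with $C_6$ large, we also have $\mathbb E\,Z\ge h/2$. By interlacing, replacing one neuron changes $Z$ by at most $1$. McDiarmid's inequality therefore gives

$$\mathbb P(Z<h/4)\le e^{-h^2/(8M)}\le e^{-2n^2/M}.$$

When $Z\ge h/4\ge n$, Eq. (5) yields $\lambda_n^{(M)}\ge2\lambda_*t\gtrsim t_n$. Sum the failure probabilities over powers of two $n\le M/C_6$. Use the Markov bound for $n\le M^{3/4}$ and the exponential bound otherwise. The total is $O(M^{-1/4})$.

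Monotonicity and doubling extend the lower bound to all $n\le M/(2C_6)$. This proves part (ii), with $\delta=\gamma/3$. ∎

### C.4 Proof of Corollary 1

A uniform net on $\mathbb S$ gives $V_n\lesssim n^{-s/(d-1)}$.

For a ball $B$ of radius $r$, Eqs. (2) and (3) show that the sets $\Psi_{iCr}(B\cap E)$, $0\le i\le\tau_0/(Cr)$, are disjoint if $C$ is large. So $\mu(B)\lesssim r$. Consequently, $n$ balls whose radius is a small constant times $1/n$ carry at most half the mass, and $V_n\gtrsim n^{-s}$.

If $\mu(B(z,r))\asymp r^D$ on $E$, the same argument gives $V_n\gtrsim n^{-s/D}$. A maximal $r$-separated subset of $E$ has $O(r^{-D})$ points, which gives the matching upper bound. In each case, use $t_n\asymp V_n/n$. ∎

## D Proof of Theorem 2 and Corollary 2

Put $q=1/\alpha=m/(m+s)$ and keep $L=\lceil p\rceil$, so that $2L+2>s$. For a positive trace-class operator $T$, define

$$\mathcal E(T,t)=\sum_k\min(\lambda_k(T),t)=\min_P\big\{t\operatorname{rank}P+\operatorname{tr}((I-P)T)\big\},$$

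where $P$ ranges over finite-rank orthogonal projections. The second expression shows that $\mathcal E$ is monotone and subadditive in $T$.

Write $K_\nu$ for the operator with kernel $K$ on $L^2(\nu)$. It has the same nonzero eigenvalues as $\int\Phi\otimes\Phi\,d\nu$, where $\Phi(z)=(\sqrt{b_j}\,z^{\otimes j})_j$. So $\mathcal E(K_\nu,t)$ is also monotone and subadditive in $\nu$.

For $0<r\le1$, split $K=K^{\mathrm{lo}}+K^{\mathrm{hi}}$ into the terms with $j\le r^{-2}$ and $j>r^{-2}$. Let $\Phi^{\mathrm{lo}}$ be the corresponding part of $\Phi$.

**Step 1: the smooth part.** For every finite measure $\nu$ on $F$ and $0<\rho\le r$, we claim that

$$\mathcal E(K^{\mathrm{lo}}_\nu,t)\lesssim t\rho^{-m}+\nu(F)\,r^s(\rho/r)^{2L+2},\tag{7}$$

with a constant independent of $\nu$, $r$ and $\rho$.

Along a unit-speed great circle,

$$\langle z(\theta)^{\otimes j},z(\theta')^{\otimes j}\rangle=\cos^j(\theta-\theta')=\mathbb E\,e^{i(\theta-\theta')S_j},$$

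where $S_j$ is a sum of $j$ independent random signs. Hence $\|\partial_\theta^{L+1}z^{\otimes j}\|^2=\mathbb E\,S_j^{2L+2}\lesssim j^{L+1}$.

Cover $F$ by $O(\rho^{-m})$ geodesic balls of radius $\rho$. On each ball, the degree-$L$ Taylor polynomial of $\Phi^{\mathrm{lo}}$ in normal coordinates takes values in a subspace of bounded dimension. By Lemma 1, its squared error is

$$\lesssim\rho^{2L+2}\sum_{j\le r^{-2}}b_jj^{L+1}\lesssim r^s(\rho/r)^{2L+2}.$$

Projecting onto the sum of these subspaces proves (7).

Also $\operatorname{tr}K^{\mathrm{hi}}_\nu\lesssim\nu(F)r^s$. Taking $\rho=r=(t/\nu(F))^{1/(m+s)}$ gives

$$\limsup_{t\to0}t^{q-1}\mathcal E(K_\nu,t)\lesssim\nu(F)^q.$$

Replacing $f$ by $\min(f,k)$ therefore changes the upper and lower limits of $t^{q-1}\mathcal E(K_\mu,t)$ by an amount that vanishes as $k\to\infty$. The integral in Theorem 2 converges under this truncation, by dominated convergence. It thus suffices to prove Eq. (10) below for bounded $f$.

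**Step 2: moments of the rough part.** Now $\mu(B(z,\rho))\lesssim\rho^m$. Since $|z\cdot z'|=1-\frac12\min_\pm|z\pm z'|^2$, Lemma 1 gives

$$|K^{\mathrm{hi}}(z,z')|\lesssim r^s\sum_\pm e^{-|z\pm z'|^2/(2r^2)}.\tag{8}$$

By the Schur test, the operators $T_r=r^{-m-s}K_\mu^{\mathrm{hi}}$ are uniformly bounded. Define

$$G(x)=\beta\int_1^\infty e^{-u|x|^2/2}u^{-1-s/2}\,du.$$

By Lemma 1, the parts of the measure $r^{-s}\sum_{j>r^{-2}}b_j\delta_{jr^2}$ with $j$ even and $j$ odd converge weakly to $\frac{1\pm\omega}2\beta u^{-1-s/2}du$ on $[1,\infty)$. Points $z'=z+rx$ and $z''=z+ry$ of $\mathbb S$ satisfy $z'\cdot z''=1-r^2|x-y|^2/2$. Hence, uniformly for bounded $x,y$,

$$r^{-s}K^{\mathrm{hi}}(z',z'')=G(x-y)+o(1),\qquad r^{-s}K^{\mathrm{hi}}(z',-z'')=\omega G(x-y)+o(1).$$

We use the standard blow-up property of rectifiable measures [23, Section 2.11], together with Lebesgue differentiation. For $\mathcal H^m$-almost every $z\in F$, the images of $r^{-m}\mu$ under $z'\mapsto(\pm z'-z)/r$ converge vaguely to $f(\pm z)$ times Lebesgue measure on the tangent $m$-plane of $F$ at $z$.

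For $k\ge1$, with $z_{k+1}=z_1$,

$$r^m\operatorname{tr}T_r^k=\int d\mu(z_1)\int\prod_{i=1}^k\frac{K^{\mathrm{hi}}(z_i,z_{i+1})}{r^s}\prod_{i=2}^k\frac{d\mu(z_i)}{r^m}.$$

By (8), the inner integral is uniformly bounded. The contribution where some $z_i$ is farther than $Rr$ from $\{\pm z_1\}$ tends to zero as $R\to\infty$, uniformly in $r$ and $z_1$.

Summing over the choices of signs, the inner integral times $f(z_1)$ therefore converges almost everywhere to $[\mathbf F(z_1)^k]_{11}\,G^{*k}(0)$, with convolution in $\mathbb R^m$. The map $z\mapsto-z$ exchanges the two diagonal entries of $\mathbf F^k$. Dominated convergence and Fourier inversion give

$$r^m\operatorname{tr}\varphi(T_r)\longrightarrow\frac1{2(2\pi)^m}\sum_\pm\int_F\int_{\mathbb R^m}\varphi\big(f_\pm(z)\hat G(y)\big)\,dy\,d\mathcal H^m(z)\tag{9}$$

for $\varphi(x)=x^k$. Approximating $\varphi(x)/x$ uniformly by polynomials extends (9) to $\varphi(x)=\min(x,\tau)$, for every $\tau>0$.

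**Step 3: conclusion.** Fix $\tau\in(0,1)$, define $r$ by $t=\tau r^{m+s}$, and let $t\to0$. Then

$$t^{q-1}\mathcal E(K_\mu^{\mathrm{hi}},t)=\tau^{q-1}r^m\operatorname{tr}\min(T_r,\tau),$$

whose limit is given by (9). A Gaussian integral shows that

$$|y|^{m+s}\hat G(y)=\beta(2\pi)^{m/2}2^{\frac{m+s}2}\int_0^{|y|^2/2}e^{-u}u^{\frac{m+s}2-1}du,$$

which increases to $A_m$ as $|y|\to\infty$. Rescale $y$ by $\tau^{-1/(m+s)}$ and use monotone convergence. As $\tau\to0$,

$$\tau^{q-1}\int\min(f_\pm\hat G,\tau)\,dy\ \uparrow\ \int\min(A_mf_\pm|y|^{-m-s},1)\,dy=\frac{|B^m|(A_mf_\pm)^q}{1-q}.$$

For the smooth part, (7) with $\rho=r\tau^{1/(m+2L+2)}$ gives

$$t^{q-1}\mathcal E(K_\mu^{\mathrm{lo}},t)\lesssim\tau^{\,q-m/(m+2L+2)}.$$

This tends to zero with $\tau$, because $2L+2>s$. By monotonicity and subadditivity,

$$\lim_{t\to0}t^{q-1}\mathcal E(K_\mu,t)=\frac I{1-q},\qquad I=\frac{|B^m|A_m^q}{2(2\pi)^m}\int_F(f_+^q+f_-^q)\,d\mathcal H^m.\tag{10}$$

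Finally, $\mathcal E(K_\mu,t)=\int_0^t\#\{k:\lambda_k>u\}\,du$, and the integrand is monotone. The monotone density theorem gives $\#\{k:\lambda_k>t\}\sim It^{-q}$. Equivalently, $n^\alpha\lambda_n\to I^\alpha$. ∎

*Proof of Corollary 2.* Take $m=d-1$, so that $f_\pm=(1\pm\omega)/\mathcal H^m(\mathbb S)$. The limit follows from the identity $|B^m|\,\mathcal H^m(\mathbb S^m)=2(2\pi)^m/m!$.

For finite $M$, restrict $\mu$ to each of the $k=\binom d2$ sets $\{z_i^2+z_j^2\ge1/d\}$, which cover $\mathbb S$. Call the normalized restrictions $\mu_1,\dots,\mu_k$. Each is invariant under rotation in its coordinate plane, and the generator of that rotation does not vanish on its support. Each has a bounded density, so $t_n(\mu_l)\asymp n^{-\alpha}$ by the arguments of Section C.4.

Since $\mu\asymp\sum_l\mu_l$, Weyl's inequalities give

$$\lambda^{(M)}_n(\mu_1)\lesssim\lambda_n^{(M)}(\mu)\lesssim\sum_l\lambda^{(M)}_{\lceil n/k\rceil}(\mu_l).$$

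Apply Theorem 1(ii) to each $\mu_l$ and take a union bound. ∎
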